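# Tight Communication Bounds for Replicating Stochastic Quantization in Private LLM Split Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Split inference lets a user query a remote large language model (LLM) without sending raw text. The DEL framework of Gu et al. (2026) privatizes each token with a stochastic quantizer that sends $n$ bits for each of $d$ coordinates and has Gaussian privacy parameter $\mu$. In this work, we determine how many of these bits are needed.

We call a token-wise mechanism without shared randomness a *replica* if its optimal risk lies between that of DEL and that of DEL with each token disclosed with probability $\eta$. This must hold for every language, every sequence length and every decision with $k$ options. For a vocabulary of $V$ tokens and the worst embedding, the shortest replica sends
$$\Theta\big(\log V+\min\{k\log V,\ \mu\sqrt{\log V}\}\big)$$
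bits per token. This holds for fixed $\eta\in(0,1/2]$, $2\le k\le V$, $d\ge\log_2V$, $\mu^2=O(d)$ and $\mu$ at most a small power of $V$. In this range, $O(\sqrt{d\log V})$ bits replace the original $nd$, even for next-token accuracy and token-recovery attacks.

For fixed $k$ we also find the leading constant. The cost is $(k+o(1))\log_2V$ when $9k\sqrt{\ln V}\le\mu=V^{o(1)}$ and $d/\log V\to\infty$. If no disclosure is allowed and $V>d$, some embedding needs $d$ bits. The results concern optimal servers and attackers, and our codebooks have size exponential in the message length.

## 1 Introduction

LLMs are usually run by a service provider, so user queries leave the device. Split inference reduces this exposure by sending noisy token embeddings instead of text (Mai et al., 2024). These embeddings are long, which makes communication a bottleneck.

To address this, Gu et al. (2026) project each embedding to $d$ dimensions and apply a stochastic $n$-bit quantizer. Their Theorem 4.2 and Remark 4.3 show that the quantizer approximately matches the privacy of the Gaussian mechanism, and matches its variance at the corners of the cube. However, an LLM has only $V$ possible tokens, and it is judged by perplexity and accuracy rather than by variance. It is therefore unclear whether $nd$ bits are needed. Sending the token index takes $\log_2V$ bits but gives no privacy. A substitute should keep both what the server can predict and what an attacker cannot.

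In this work, we find the cost of such a substitute. It depends on the number $k$ of options in the decisions that must be preserved. Each additional option costs about $\log V$ bits until $k$ reaches order $\mu/\sqrt{\log V}$. From there up to $k=V$, the cost changes only by a constant factor.

**Contributions.** Our results are as follows.

- We give two constructions that work for every embedding. The first uses $k\log_2V+O(k\log((\mu+\log V)/\eta))$ bits. The second uses $5\mu\sqrt{\ln V}+O(\log(kV/\eta))$ bits (Theorems 4.3 and 4.4).
- We construct embeddings for which every replica needs $(1-\varepsilon)k\log_2V$ bits. This requires $\mu\ge9k\sqrt{\ln V}$, $d$ at least a large multiple of $k^2\ln V$, and $k$ at most a small power of $V$ (Theorem 5.1). It shows that the better of the two constructions is optimal in the ranges stated in the abstract (Corollary 5.2).
- We show that the disclosure probability cannot be removed. Without it, the one-bit quantizer of DEL is exactly optimal for some embedding when $V>d$ (Proposition 5.3).

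## 2 Related Work

### 2.1 Compression of Private Mechanisms

The DEL quantizer is a binomial mechanism (Chen et al., 2022), whose $f$-DP guarantees were studied by Jin et al. (2023). Bassily & Smith (2015) and Liu et al. (2024) compress private reports using shared randomness, at some cost in privacy or utility. Feldman & Talwar (2021) use pseudorandom generators and preserve utility for time-bounded servers. Pan (2026) shows that $\log_2(\binom V2+1)$ bits suffice for optimal frequency estimation. In contrast, we use neither shared randomness nor computational assumptions. A single replica serves all tasks with $k$ options at all sequence lengths.

### 2.2 Comparison and Sparsification of Channels

Comparing channels through $k$-decision problems goes back to Blackwell (1953); see Torgersen (1991). Channel quantization studies the stronger relation of post-processing. For fixed $V$, the worst-case information loss with $M$ outputs is of order $M^{-2/(V-1)}$ (Tal, 2017; Kartowsky & Tal, 2017; Ordentlich & Tal, 2020). Zonoid approximation (Bourgain et al., 1989) preserves binary decision problems up to additive error. Additive errors accumulate along a sequence, so we need relative error.

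Our constructions use three existing tools:

- sparsification of sums of norms (Jambulapati et al., 2023);
- sensitivity sampling (Langberg & Schulman, 2010; Feldman & Langberg, 2011);
- Maurey's empirical method (Pisier, 1981).

Lifting a sparsification problem to pairs of vertices appears in work on directed hypergraphs (Khanna et al., 2024). The sum of maximized likelihoods in Appendix D is that of Shtarkov (1987), and Mourtada (2023) relates its Gaussian version to mean width. To our knowledge, the tight dependence on $k$ and $\mu$ is new.

## 3 Preliminaries and Problem Setup

### 3.1 Stochastic Quantization and $f$-Differential Privacy

An *embedding* assigns a vector $v_i\in[-c,c]^d$ to each token $i\in[V]$, where $V\ge2$. Fix $A>c$ and put $N=2^n-1$ and $D=Nd$. For each coordinate $j$, DEL independently sends a $\mathrm{Binomial}(N,(A+v_{i,j})/2A)$ count. We denote this mechanism by $W$. Its privacy parameter is
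$$\mu=\frac{2c\sqrt D}{\sqrt{A^2-c^2}}.$$

A mechanism is $f$-DP if every test between two tokens with type I error at most $\alpha$ has type II error at least $f(\alpha)$ (Dong et al., 2022). Gu et al. bound the trade-off function of $W$ below by $G_\mu(\alpha+\gamma)-\gamma$. Here $G_\mu$ is the Gaussian trade-off function and $\gamma$ is a Berry–Esseen term.

### 3.2 Threat Model and Problem Formulation

The server is honest but curious, knows the mechanism, and is computationally unbounded. A mechanism is a channel from $[V]$ to a finite set, applied independently to each token. Its *cost* is $\log_2$ of its number of outputs.

For a mechanism $Q$, let $q_y=(Q(y\mid i))_{i\in[V]}$ be the likelihood vector of the output $y$. For $W$ we write $w_y$. A *$k$-option problem* is a matrix $\ell\in\mathbb R_+^{V\times k}$ with columns $\ell_1,\dots,\ell_k$. The entry $\ell(i,a)$ is the loss of option $a$ on token $i$, multiplied by the prior probability of $i$. The optimal risk is
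$$R_Q(\ell)=\sum_y\varphi_\ell(q_y),\qquad \varphi_\ell(u)=\min_{a\in[k]}\langle u,\ell_a\rangle .$$

Let $W^{+\eta}$ disclose the token with probability $\eta$ and otherwise run $W$. Throughout, $k\ge2$ and $0<\eta\le1/2$.

**Definition 3.1 (Replica).** A mechanism $Q$ is a *$(k,\eta)$-replica* of $W$ if
$$R_{W^{+\eta}}(\ell)\le R_Q(\ell)\le R_W(\ell)\qquad\text{for all }\ell\in\mathbb R_+^{V\times k}.$$
We write $B_k$ for the least cost of such a replica, maximized over all embeddings.

Subtracting the row minima of $\ell$ changes all risks by the same constant. The definition is therefore equivalent to
$$(1-\eta)R_W(\ell)\le R_Q(\ell)\le R_W(\ell)\quad\text{whenever every row of $\ell$ contains a zero.}\tag{1}$$
By duplicating options, a $(k,\eta)$-replica is also a $(k',\eta)$-replica for $2\le k'\le k$.

**Lemma 3.2.** Let $Q$ be a $(k,\eta)$-replica of $W$. Take any joint distribution of a token sequence $s_1,\dots,s_T$ and a finite-valued target $U$. Each of the following quantities under $Q$ lies between its values under $W^{+\eta}$ and $W$:

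1. the optimal risk of any decision with at most $k$ options;
2. the conditional entropy of $U$ given the reports;
3. the trade-off function between the report distributions under any two distributions of sequences.

Moreover, if $W$ is $f$-DP, then the trade-off functions of $Q$ between tokens are at least $f(\alpha+\eta)-\eta$ for $\alpha\le1-\eta$.

Thus $k=2$ covers binary accuracy, the ROC curve, and the optimal log-perplexity $\frac1T\sum_tH(s_t\mid y_1,\dots,y_{t-1})$. Taking $k=V$ also covers next-token accuracy and the best attack on a token, including attacks that use context. In the privacy guarantee of DEL, $\gamma$ becomes $\gamma+\eta$.

## 4 Methodology

Both constructions keep a small codebook of DEL outputs and reweight it.

### 4.1 Codebook Mechanism

**Definition 4.1.** Weights $s_y\ge0$ on the outputs of $W$ form a *$\zeta$-sparsifier* if
$$\Big|\sum_ys_y\varphi_\ell(w_y)-R_W(\ell)\Big|\le\zeta R_W(\ell)\qquad\text{for all }\ell\in\mathbb R_+^{V\times k}.$$
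On token $i$, the associated *codebook mechanism* sends $y$ with probability $s_yW(y\mid i)/(1+\zeta)$. With the remaining probability it discloses $i$.

**Lemma 4.2.** An $(\eta/2)$-sparsifier with $M$ nonzero weights gives a $(k,\eta)$-replica with at most $M+V$ outputs. This replica discloses each token with probability at most $\eta$.

Each retained likelihood vector is only rescaled. A retained report therefore gives the same posterior as it does under DEL.

### 4.2 Decisions with Few Options

**Theorem 4.3.** For every embedding, $W$ has a $(k,\eta)$-replica of cost at most
$$k\log_2V+O\Big(k\log\frac{\mu+\log V}{\eta}\Big).$$

For a fixed problem, each report can be split, without changing the risk, into reports that confuse at most $k$ tokens. The splitting depends on the problem. However, maximizing over all splittings gives a seminorm that does not. These seminorms live in dimension about $V^k$, where they can be sparsified.

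### 4.3 Decisions with Many Options

**Theorem 4.4.** For every embedding, $W$ has a $(k,\eta)$-replica of cost at most
$$5\mu\sqrt{\ln V}+O\big(\log(kV/\eta)\big).$$

The codebook is sampled as follows. Choose about $\mu/\sqrt{8\ln V}$ tokens at random, average their natural parameters, and run the quantizer on that average. We show that the share of any report in any Bayes risk is at most $Ve^{\mu\sqrt{2\ln V}}$ times its probability under this procedure.

**Remark 4.5.** The constants in both theorems are absolute, so $n$ and $d$ enter only through $\mu$. The exponent in the sensitivity bound is linear in $\mu$, although the divergences between tokens can be of order $\mu^2$.

## 5 Lower Bounds

### 5.1 The Cost of Each Option

**Theorem 5.1.** For every $\varepsilon\in(0,1)$ there is $a_\varepsilon>0$ such that the following holds for every $n$. Suppose that
$$2\le k\le V^{a_\varepsilon},\qquad \mu\ge9k\sqrt{\ln V},\qquad d\ge k^2\ln V/a_\varepsilon .$$
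Then there is an embedding for which every $(k,1/2)$-replica costs at least $(1-\varepsilon)k\log_2V$.

For $k=2$, the same bound holds for every mechanism whose optimal perplexity lies between those of $W^{+1/2}$ and $W$ for all languages of length two.

The embedding is a nearly orthogonal code. For each set of $k$ tokens, DEL has rare reports that confuse exactly that set. A replica must reproduce the total amount of this confusion without exceeding it on any single set. This forces almost $V^k$ outputs.

### 5.2 The Optimal Communication Cost

**Corollary 5.2.** Fix $\eta\in(0,1/2]$.

(a) There is an absolute constant $a>0$ with the following property. For every $\kappa>0$, if $2\le k\le V$, $\mu\le V^a$ and $d\ge\max\{\log_2V,\mu^2/\kappa\}$, then
$$B_k=\Theta\big(\log V+\min\{k\log V,\ \mu\sqrt{\log V}\}\big).$$
The implied constants depend only on $\eta$ and $\kappa$.

(b) Fix $k$ and let $V\to\infty$ with $9k\sqrt{\ln V}\le\mu=V^{o(1)}$ and $d/\log V\to\infty$. Then $B_k=(k+o(1))\log_2V$. Under these conditions with $k=2$, preserving only the optimal perplexity also costs $(2+o(1))\log_2V$.

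### 5.3 Impact of Disclosure

One might prefer a substitute that is never less private than DEL and is allowed to lose utility instead. Let $W^{-\eta}$ erase the report with probability $\eta$ and otherwise run $W$.

**Proposition 5.3.** Let $V>d$. There is an embedding for which every mechanism $Q$ with $R_W\le R_Q\le R_{W^{-\eta}}$ on all two-option problems costs at least $d$ bits.

For $n=1$, this is exactly the cost of DEL.

## 6 Conclusion

We determined, up to constants in the range of Corollary 5.2, how many bits are needed to replicate the DEL quantizer. The cost grows as $k\log V$ and saturates at $\mu\sqrt{\log V}$.

These results have several limits. The lower bounds concern worst-case embeddings and tasks with very small risk. The upper bounds concern optimal servers, so they give no guarantee for a particular frozen LLM and soft prompt. We also do not claim a saving at the value $d=128$ used by Gu et al. Finding replicas with efficient encoders remains open.

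## Impact Statement

This work is theoretical. Its mechanisms disclose a token with probability up to $\eta$, so any deployment would need $\eta$ to be very small.

## Appendix A: Notation for the Proofs

The function $\varphi_\ell$ is nondecreasing, positively homogeneous and superadditive on $\mathbb R_+^V$.

The counts sent by DEL are sufficient statistics for its $D$ underlying Bernoulli trials. We may therefore take the output to be $y\in\{\pm1\}^D$ without changing any risk. Define
$$p_g(y)=2^{-D}e^{\langle g,y\rangle-\psi(g)},\qquad \psi(g)=\sum_{j=1}^D\ln\cosh g_j .$$
Then $W(\cdot\mid i)=p_{h_i}$, where $h_i$ repeats each number $\operatorname{artanh}(v_{i,j}/A)$ exactly $N$ times. We write $w_i(y)=p_{h_i}(y)$.

The constraint $|v_{i,j}|\le c$ is equivalent to
$$\sinh|h_{i,j}|\le\mu/(2\sqrt D).\tag{2}$$
In particular, $\|h_i\|\le\mu/2$.

Under $p_g$, the coordinates of $y$ are independent with mean $m=\nabla\psi(g)=\tanh g$. Hoeffding's lemma gives
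$$\mathbb E\,e^{\langle u,y-m\rangle}\le e^{\|u\|^2/2},\qquad \Pr\big(\langle u,y-m\rangle\ge t\big)\le e^{-t^2/(2\|u\|^2)}.\tag{3}$$

## Appendix B: Proofs of Lemmas 3.2 and 4.2

**Proof of Lemma 3.2.** Consider a problem $\ell:[V]^T\times[k]\to\mathbb R_+$, and apply mechanisms $Q_1,\dots,Q_T$ at the $T$ positions. Fix a position $t$ and the reports $y_{-t}$ at all other positions. Put
$$\ell^{y_{-t}}(i,a)=\sum_{s:\,s_t=i}\ell(s,a)\prod_{t'\ne t}Q_{t'}(y_{t'}\mid s_{t'}).$$
The optimal risk equals $\sum_{y_{-t}}R_{Q_t}(\ell^{y_{-t}})$. Replacing the mechanisms one position at a time proves item 1.

For item 2, we use a mixture representation of log loss of the type in Schervish (1989). For $x,z\ge0$,
$$x\ln\frac{x+z}{x}=\int_0^\infty\frac{\min\{z,\lambda x\}}{(1+\lambda)^2}\,d\lambda .$$
Take $x=\Pr(U=u,y)$ and $z=\Pr(U\ne u,y)$, where $y$ is the sequence of reports. Summing over $u$ and $y$ writes $H(U\mid y)$ as a positive mixture of two-option risks. Item 1 then applies.

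For item 3, let $P,P'$ be the two report distributions, with trade-off function $f_{P,P'}$. For $\lambda\ge0$,
$$\sum_y\min\{\lambda P(y),P'(y)\}=\min_\alpha\{\lambda\alpha+f_{P,P'}(\alpha)\}.$$
The left side is a two-option risk. Trade-off functions are continuous, convex and nonincreasing, so they are ordered whenever these minima are.

Finally, a test for $W^{+\eta}$ with errors $(\alpha,\beta)$ restricts to a test for $W$ with errors at most $\alpha/(1-\eta)$ and $\beta/(1-\eta)$. Hence, for $\alpha\le1-\eta$,
$$\beta\ge(1-\eta)f\big(\alpha/(1-\eta)\big)\ge f(\alpha+\eta)-\eta .$$
By item 3, the same bound holds for $Q$. ∎

**Proof of Lemma 4.2.** Let $\zeta=\eta/2$. The problem $\ell(j,a)=\mathbf 1\{j=i\}$ gives $\sum_ys_yw_i(y)\in[1-\zeta,1+\zeta]$. So the mechanism $Q$ is well defined and discloses $i$ with probability at most $2\zeta$.

If every row of $\ell$ contains a zero, disclosed tokens contribute no risk. Then
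$$R_Q(\ell)=\frac{\sum_ys_y\varphi_\ell(w_y)}{1+\zeta}\in\big[(1-2\zeta)R_W(\ell),\,R_W(\ell)\big],$$
which is (1). ∎

## Appendix C: Proof of Theorem 4.3

We use the following result.

**Lemma C.1** (Jambulapati et al., 2023, Theorem 1.1). For seminorms $N_1,\dots,N_m$ on $\mathbb R^p$ and $\xi\in(0,1)$, there are weights $s_j\ge0$ such that
$$\Big|\sum_js_jN_j(z)-\sum_jN_j(z)\Big|\le\xi\sum_jN_j(z)\qquad\text{for all }z\in\mathbb R^p.$$
Only $O(\xi^{-2}p\log(p/\xi)\log^{2.5}p)$ of the weights are nonzero.

Let $\xi=\eta/8$.

**Step 1: discarding extreme reports.** For two $\pm1$ variables with means $x,x'\in[-c/A,c/A]$, the $\chi^2$-divergence is $(x-x')^2/(1-x'^2)\le\mu^2/D$. Multiplying over the trials gives
$$\sum_y\frac{w_i(y)^2}{w_j(y)}\le e^{\mu^2}.$$
By Markov's inequality, for $L>0$ and $y\sim w_i$,
$$\Pr(\exists j:w_i>e^Lw_j)\le Ve^{\mu^2-L},\qquad \Pr(\exists j:w_j>e^Lw_i)\le Ve^{-L}.$$
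The first bound with $e^L=2Ve^{\mu^2}$ shows that
$$\omega:=\sum_y\min_iw_i(y)\ge e^{-\mu^2}/(4V).$$

Now take $e^L=8V^3e^{2\mu^2}/\xi$ and $\tau=e^{-2L}$. Call $y$ *good* if $\min_iw_i(y)\ge\tau\max_iw_i(y)$. Under each token, the bad outputs have probability at most $2Ve^{\mu^2-L}\le\xi\omega/V$.

Put $\ell^*=\min_a\max_i\ell(i,a)$. Then $\ell^*\min_iu_i\le\varphi_\ell(u)\le\ell^*\sum_iu_i$, and therefore
$$\sum_{y\text{ bad}}\varphi_\ell(w_y)\le\xi\omega\ell^*\le\xi R_W(\ell).\tag{4}$$

**Step 2: lifting to seminorms.** Let $\Gamma=\{(1+\xi)^{-j}:0\le j\le J\}$, where $J$ is the least integer with $\min\Gamma\le\xi\tau/V$. Then $J=O(\xi^{-1}(\mu^2+\ln(V/\xi)))$.

Let $\mathcal A$ be the set of nonzero vectors in $\mathbb R^V_+$ with at most $k$ nonzero entries, all in $\Gamma$. Its size is $p\le(V(J+2))^k$. For good $y$, define a seminorm on $\mathbb R^{\mathcal A}$ by
$$N_y(z)=\max\Big\{\sum_{u\in\mathcal A}\lambda_u|z_u|:\ \lambda\ge0,\ \sum_{u\in\mathcal A}\lambda_uu\le w_y\Big\}.$$
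For a problem $\ell$, let $z^\ell_u=\varphi_\ell(u)$. We claim that
$$\frac{\varphi_\ell(w_y)}{1+2\xi}\le N_y(z^\ell)\le\varphi_\ell(w_y).\tag{5}$$

The upper bound follows from homogeneity, superadditivity and monotonicity.

For the lower bound, rescale so that $w=w_y$ has largest entry $1$. All its entries are then at least $\tau$. Let $a^*$ be an optimal option for $w$, and consider the cone
$$\mathcal C=\{u\ge0:\ \langle u,\ell_{a^*}\rangle\le\langle u,\ell_a\rangle\text{ for all }a\ne a^*\}.$$
This cone contains $w$, and $\varphi_\ell$ is linear on it.

An extreme ray of $\mathcal C$ satisfies $V-1$ linearly independent constraints with equality. At most $k-1$ of them are not sign constraints, so the ray has at most $k$ nonzero entries. By Carathéodory's theorem, $w=\sum_ru^r$ is a sum of at most $V$ such vectors. By linearity, $\sum_r\varphi_\ell(u^r)=\varphi_\ell(w)$.

Round each nonzero entry of $u^r$ up to $\Gamma$, obtaining $\hat u^r\in\mathcal A$. Entrywise,
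$$\sum_r\hat u^r\le(1+\xi)w+\xi\tau\mathbf 1\le(1+2\xi)w .$$
Also $\sum_r\varphi_\ell(\hat u^r)\ge\varphi_\ell(w)$. Giving each $\hat u^r$ the weight $1/(1+2\xi)$ proves (5).

**Step 3: sparsifying.** Apply Lemma C.1 to the seminorms $N_y$, and put $s_y=0$ for bad $y$. By (4) and (5),
$$\frac{(1-\xi)^2}{1+2\xi}R_W(\ell)\le\sum_ys_y\varphi_\ell(w_y)\le(1+\xi)(1+2\xi)R_W(\ell).$$
The weights therefore form a $4\xi$-sparsifier, and $4\xi=\eta/2$. Lemma 4.2 gives a replica of cost at most $k\log_2V+O(k\log((\mu+\log V)/\eta))$. ∎

## Appendix D: Proof of Theorem 4.4

Put $\rho=\mu/2$ and $K=\operatorname{conv}\{h_1,\dots,h_V\}$. Let $p^*(y)=\max_{g\in K}p_g(y)$.

**Step 1: the share of one report.** Fix $y$. Let $g\in K$ attain $p^*(y)$, and let $m=\nabla\psi(g)$. First-order optimality gives $\langle h_i-g,y-m\rangle\le0$ for all $i$. Hence, for every $y'$,
$$\ln\frac{w_i(y')}{w_i(y)}=\langle h_i,y'-y\rangle\ge\ln\frac{p_g(y')}{p_g(y)}+\langle h_i-g,y'-m\rangle .$$
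By monotonicity and homogeneity,
$$\varphi_\ell(w_{y'})\ge\varphi_\ell(w_y)\,\frac{p_g(y')}{p^*(y)}\,\exp\Big(\min_i\langle h_i-g,y'-m\rangle\Big).$$

Sum over $y'$ and apply Jensen's inequality with $y'\sim p_g$. The term $\langle g,y'-m\rangle$ has mean zero. By (3) and the maximal inequality for sub-Gaussian variables, $\mathbb E\max_i\langle h_i,m-y'\rangle\le\rho\sqrt{2\ln V}$. Thus
$$\varphi_\ell(w_y)\le e^{\rho\sqrt{2\ln V}}\,p^*(y)\,R_W(\ell).\tag{6}$$

**Step 2: the sampling distribution.** Let $t=\lceil\rho/\sqrt{2\ln V}\rceil$. Let $\nu$ be the average of $p_{g'}$ over all $V^t$ tuples $(i_1,\dots,i_t)$, where $g'=(h_{i_1}+\dots+h_{i_t})/t$.

Given $g=\sum_i\lambda_ih_i\in K$, draw $i_1,\dots,i_t$ independently from $\lambda$. Then $\mathbb Eg'=g$ and $\mathbb E\|g'-g\|^2\le\rho^2/t$. Since $\nabla^2\psi\preceq I$,
$$\mathbb E\ln p_{g'}(y)\ge\ln p_g(y)-\rho^2/(2t).$$
Some tuple achieves at least this mean. Therefore
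$$p^*(y)\le e^{\rho^2/(2t)}V^t\nu(y)\le Ve^{\rho\sqrt{2\ln V}}\nu(y).$$
Together with (6), this gives
$$\varphi_\ell(w_y)\le S\,\nu(y)\,R_W(\ell),\qquad S=Ve^{\mu\sqrt{2\ln V}}.\tag{7}$$

**Step 3: sampling.** Draw $M$ outputs independently from $\nu$, with empirical distribution $\nu_M$. Put $s_y=\nu_M(y)/\nu(y)$.

Problems with $R_W(\ell)=0$ are preserved trivially. For all others, (7) shows that
$$F_\ell(y)=\frac{\varphi_\ell(w_y)}{\nu(y)R_W(\ell)}$$
lies in $[0,S]$. It has mean $1$ under $\nu$.

Each set $\{F_\ell>x\}$ is an intersection of $k$ half-spaces in the variable $w_y/\nu(y)\in\mathbb R^V$. By Sauer's lemma, these sets have at most $(M+1)^{k(V+1)}$ traces on $M$ points. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives
$$\Pr\Big(\sup_{\ell,x}\big|\nu_M(F_\ell>x)-\nu(F_\ell>x)\big|>\frac{\eta}{2S}\Big)\le8(M+1)^{k(V+1)}e^{-M\eta^2/(128S^2)}.$$
The right side is below $1$ for some $M=O(kVS^2\eta^{-2}\ln(kVS/\eta))$.

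Fix a sample outside this event and integrate over $x\in[0,S]$. This gives $|\mathbb E_{\nu_M}F_\ell-1|\le\eta/2$ for all $\ell$, so the weights form an $(\eta/2)$-sparsifier. Since $2\sqrt2/\ln2<5$, Lemma 4.2 gives the stated cost. ∎

## Appendix E: Proof of Theorem 5.1

Let $\delta=\varepsilon/450$. We take $a_\varepsilon\le\delta^2/4$ and reduce it further below. Since $2\le V^{a_\varepsilon}$, a small $a_\varepsilon$ also forces $V$ to be large.

**Step 1: the embedding.** We have $d\ge4k^2\ln V/\delta^2$. By Hoeffding's inequality and a union bound, there are $\sigma_1,\dots,\sigma_V\in\{\pm1\}^d$ with $|\langle\sigma_i,\sigma_j\rangle|\le\delta d/k$ for $i\ne j$.

Put
$$\rho=4k\sqrt{\ln V},\qquad h=\rho/\sqrt D,\qquad \Delta=\rho^2/k=16k\ln V,$$
and let $v_i=A\tanh(h)\,\sigma_i$. Then $h^2\le4\delta^2\le\delta$. Also $\sinh h\le9h/8\le\mu/(2\sqrt D)$, so the embedding is admissible by (2).

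The natural parameters satisfy $\|h_i\|=\rho$ and $|\langle h_i,h_j\rangle|\le\delta\Delta$ for $i\ne j$. The value $\psi(h_i)=\psi_0$ does not depend on $i$.

For a $k$-element set $I\subseteq[V]$, let $g=g_I=\frac1k\sum_{i\in I}h_i$. Then $\|g\|^2$ and the numbers $\langle h_i,g\rangle$ for $i\in I$ lie in $[(1-\delta)\Delta,(1+\delta)\Delta]$. For $i\notin I$, we have $|\langle h_i,g\rangle|\le\delta\Delta$. From $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$ and $|g_j|\le h$, we get
$$(1-2\delta)\Delta/2\le\psi(g)\le(1+\delta)\Delta/2.\tag{8}$$

**Step 2: each set is rarely confused.** Write $I=\{i_1,\dots,i_k\}$ and define $\ell^I(i,a)=\mathbf 1\{i=i_a\}$. A minimum is at most a geometric mean, so
$$R_W(\ell^I)=\sum_y\min_{i\in I}w_i(y)\le e^{\psi(g)-\psi_0}\le\alpha:=e^{(1+\delta)\Delta/2-\psi_0}.\tag{9}$$

**Step 3: different sets are confused on different reports.** Let $E_I$ be the set of $y$ such that
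$$\{i:\langle h_i,y\rangle\ge(1-3\delta)\Delta\}=I\qquad\text{and}\qquad\langle g,y\rangle\le(1+2\delta)\Delta .$$
The sets $E_I$ are pairwise disjoint.

Let $y\sim p_g$, with mean $m=\tanh g$. Since $|\tanh x-x|\le|x|^3/3$,
$$|\langle h_i,m-g\rangle|\le h^2\|g\|^2/3\le\delta\Delta .$$
Thus $\langle h_i,y\rangle$ has mean at least $(1-2\delta)\Delta$ for $i\in I$, and at most $2\delta\Delta$ for $i\notin I$. Moreover, $\langle g,y\rangle$ has mean at most $\|g\|^2\le(1+\delta)\Delta$.

Apply (3) with deviation $\delta\Delta$ to $g$ and to each $i\in I$, and with deviation $\Delta/2$ to each $i\notin I$. This gives
$$p_g(E_I)\ge1-(k+1)V^{-8\delta^2}-V\cdot V^{-2}\ge1/2 .$$

For $y\in E_I$ and $i\in I$, (8) gives
$$\frac{w_i(y)}{p_g(y)}=e^{\langle h_i-g,y\rangle+\psi(g)-\psi_0}\ge\alpha e^{-7\delta\Delta}=\alpha V^{-112\delta k}.$$

Choose disjoint classes $C_1,\dots,C_k\subseteq[V]$, each of size $\lfloor V/k\rfloor$. Define $\bar\ell(i,a)=\mathbf 1\{i\in C_a\}$. If $I$ contains one token from each class, then $\varphi_{\bar\ell}(w_y)\ge\min_{i\in I}w_i(y)$. Summing over the disjoint sets $E_I$ for all such $I$ yields
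$$R_W(\bar\ell)\ge2\beta,\qquad \beta:=\tfrac14\Big(\frac V{2k}\Big)^k\alpha V^{-112\delta k}.\tag{10}$$

**Step 4: counting outputs.** Let $Q$ be a $(k,1/2)$-replica with $M$ outputs. By (1), (9) and (10),
$$R_Q(\ell^I)\le\alpha\ \text{ for all }I,\qquad R_Q(\bar\ell)\ge\beta .\tag{11}$$

Fix an output $y$ of $Q$ and sort the entries of $q_y$ as $q_{(1)}\ge\dots\ge q_{(V)}$. We use three facts.

- Some class avoids the $k-1$ most likely tokens, so $\varphi_{\bar\ell}(q_y)\le\sum_{j\ge k}q_{(j)}$.
- Applying (11) to the $k$ most likely tokens gives $q_{(k)}\le\alpha$.
- We have $\sum_I\varphi_{\ell^I}(q_y)=\sum_{j\ge k}\binom{j-1}{k-1}q_{(j)}\ge\sum_{j\ge k}(j-k+1)q_{(j)}$.

For any $x>0$, split the sum $\sum_{j\ge k}q_{(j)}$ according to whether $j-k+1\le x$. This gives
$$\varphi_{\bar\ell}(q_y)\le x\alpha+\frac1x\sum_I\varphi_{\ell^I}(q_y).$$
Summing over $y$ gives $\beta\le Mx\alpha+V^k\alpha/x$. Taking $x=\sqrt{V^k/M}$, we obtain
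$$M\ge\frac{\beta^2}{4\alpha^2V^k}\ge\frac{V^{(1-224\delta)k}}{(16k)^{2k}}.\tag{12}$$
We have $224\delta\le\varepsilon/2$. For small $a_\varepsilon$, we also have $(16k)^{2k}\le V^{\varepsilon k/4}$. Hence $M\ge V^{(1-3\varepsilon/4)k}$, which proves the first claim.

**Step 5: perplexity.** Let $k=2$. Then $V^{-O(1)}\le\alpha\le1$ and $\beta\ge V^{-O(1)}$. Consider two kinds of language:

- $s_1$ is uniform on a pair $I$, and $s_2=s_1$;
- $s_1$ is uniform on $C_1\cup C_2$, and $s_2\in\{1,2\}$ is its class.

In both, $s_2$ is a function of $s_1$. The perplexity hypothesis therefore gives $H_W/2\le H_Q\le H_W$, where $H$ denotes $H(s_2\mid y_1)$ in nats.

The Bayes error for $s_2$ is $R(\ell^I)/2$ in the first case and $R(\bar\ell)/|C_1\cup C_2|$ in the second. A binary target with Bayes error $p$ satisfies $p\le H\le p\ln(e/p)$.

For the first language, this gives $R_Q(\ell^I)\le\alpha\ln(2e/\alpha)=O(\alpha\ln V)$.

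For the second, the Bayes error $p$ under $Q$ satisfies $p\ln(e/p)\ge z:=\beta/|C_1\cup C_2|$. Since $p\ln(e/p)\le2\sqrt p$, we have $p\ge z^2/4$. Hence $p\ge z/\ln(4e/z^2)$, and $R_Q(\bar\ell)=\Omega(\beta/\ln V)$.

Thus (11) holds with both bounds weakened by a factor $O(\ln V)$. The bound (12) then loses a factor $O(\ln^4V)$, which is at most $V^{\varepsilon k/4}$ for small $a_\varepsilon$. ∎

## Appendix F: Proofs of Corollary 5.2 and Proposition 5.3

For $x\in\mathbb R^V$, let $\ell^x$ be the two-option problem with columns $x^+$ and $x^-$. Every mechanism satisfies
$$R_Q(\ell^x)=\|x^+\|_1-P_Q(x),\qquad P_Q(x)=\sum_y\langle q_y,x\rangle_+ .\tag{13}$$

**Proof of Corollary 5.2.** The upper bounds follow from Theorems 4.3 and 4.4, together with Lemma 3.2 for perplexity. Every $(k,\eta)$-replica is a $(k,1/2)$-replica, so the lower bounds in (b) follow from Theorem 5.1 by letting $\varepsilon\to0$. It remains to prove the lower bound in (a).

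We first show that $B_k\ge\log_2V$. Choose distinct vectors $v_i\in\{\pm c\}^d$. The distributions $W(\cdot\mid i)$ are linearly independent, because they are distinct tensor products of two linearly independent binomial laws.

Suppose that $Q$ has fewer than $V$ outputs. Then some $x\ne0$ satisfies $\langle q_y,x\rangle=0$ for all $y$. Summing over $y$ gives $\sum_ix_i=0$. The numbers $\langle w_y,x\rangle$ therefore sum to zero, and they are not all zero. Hence $P_W(x)>0=P_Q(x)$. By (13), $R_Q(\ell^x)>R_W(\ell^x)$, so $Q$ is not a replica.

Next, let $a=\min\{a_{1/2},1\}$ and $c_\kappa=\min\{1/9,\sqrt{a/\kappa}\}$. Put
$$k'=\big\lfloor\min\{k,\ c_\kappa\mu/\sqrt{\ln V}\}\big\rfloor .$$
If $k'<2$, then $\mu\sqrt{\ln V}=O(\ln V)$, and the bound $B_k\ge\log_2V$ suffices.

Otherwise, $k'\le\mu\le V^a$, $\mu\ge9k'\sqrt{\ln V}$ and $d\ge\mu^2/\kappa\ge k'^2\ln V/a$. Theorem 5.1 with $\varepsilon=1/2$ gives
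$$B_k\ge\tfrac12k'\log_2V=\Omega\big(\min\{k\log V,\ \mu\sqrt{\log V}\}\big).\qquad∎$$

**Proof of Proposition 5.3.** Give $d+1$ tokens the embeddings $0,ce_1,\dots,ce_d$, and embed the others arbitrarily. Restrict all likelihood vectors to these $d+1$ tokens.

The likelihood ratio between $ce_j$ and $0$ is a strictly increasing function of the $j$-th count alone. So the likelihood vectors of $W$ generate the cone over a $d$-dimensional box. This cone has $2^d$ extreme rays.

By (13), the hypothesis implies $(1-\eta)P_W(x)\le P_Q(x)\le P_W(x)$ for all $x$ supported on these tokens. Hence $P_Q(x)=0$ if and only if $P_W(x)=0$. The cones generated by the likelihood vectors of $Q$ and of $W$ therefore have the same polar. Both are finitely generated, so they are equal. Every extreme ray must contain a likelihood vector of $Q$, and so $Q$ has at least $2^d$ outputs. ∎
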